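# A Short Proof of Private Second-Order Convergence of Noisy SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdiukhin, Dinitz, Fan and Yaroslavtsev showed that the Gaussian noise which makes stochastic gradient descent (SGD) private also drives it to second-order stationary points, without gradient clipping or a Lipschitz loss. Their proof uses the standard method for saddle points: couple two runs, show that they separate, and convert the separation into a decrease of the objective. We prove their theorem from two short lemmas about a single run. The first says that the iterates stay close to a short path, and needs only a scalar Chernoff bound. The second says that the iterates soon leave a ball around any saddle point, and needs only a variance recursion and Chebyshev's inequality. Each saddle point uses up part of the length of the path, so there are few of them. The first lemma also gives the gradient bound required for privacy.

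## 1 Introduction

In private empirical risk minimization, each of $n$ individuals contributes a loss $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
while revealing little about any one $f_i$. The usual algorithm is SGD with clipped gradients and added Gaussian noise [1]. For non-convex $f$, a small gradient is a weak guarantee, since it also occurs at saddle points. One therefore asks for an $\alpha$-second-order stationary point ($\alpha$-SOSP), where the Hessian is also nearly positive semidefinite.

Avdiukhin, Dinitz, Fan and Yaroslavtsev [2] showed that noise alone gives both privacy and second-order stationarity. Their convergence proof adapts the coupling argument of Jin et al. [11] and takes nine lemmas. Their privacy proof imports a separate analysis of the gradient norms from [7]. This suggests the following question.

> *Can both guarantees be read off from one run of the algorithm by elementary estimates?*

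### 1.1 Our Results

We show that they can, by giving a new proof of the main theorem of [2].

**Theorem 1.1** (Informal, see Theorem 3.7). *Suppose that $f$ has Lipschitz gradient and Hessian, and that the stochastic gradients have light tails. For any $\alpha=\tilde\Omega(d^{1/4}/\sqrt{n\varepsilon})$, noisy SGD without clipping is $(\varepsilon,2\delta)$-differentially private, and with high probability at least half of its iterates are $\alpha$-SOSP. It makes $\tilde O(\tilde\sigma^2/\alpha^4)$ calls to a noisy minibatch gradient oracle of variance $\tilde\sigma^2$.*

The algorithm, the assumptions on the losses and the rate are those of [2]. In particular, the individual losses need not have Lipschitz gradients. The variance of one coordinate of the added noise only has to be at least the variance of the minibatch gradient.

**What the proof avoids.** We use no coupled sequences, no induction on high-probability events, and no concentration inequalities for vector martingales. We never show that an escape decreases the objective, so the "improve or localize" lemma and the accounting of successful and failed escapes also disappear. Beyond textbook inequalities, we import only the privacy guarantee of *clipped* SGD, which [2] imports too.

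**Comparison with the original statement.** Three details need comment.

- In [2] the number of iterations is written as $64f_{\max}/(\eta\alpha^2)$, with the step size $\eta$ specified up to logarithms. We have a polylogarithmic factor in place of $64$, which gives the same $\tilde O$ complexity. Appendix B shows that no constant can be correct there.
- We count oracle calls as the formal theorem of [2] and its proof do: one noisy minibatch gradient per iteration. Counted in individual gradients of variance $\sigma^2$, the cost is at least of order $d\sigma^2/\alpha^4$, both there and here.
- We state the range $\varepsilon\le\log(1/\delta)$ in the imported privacy guarantee, which needs such a restriction (Appendix A). Our reduction to that guarantee holds for every $\varepsilon$.

### 1.2 Technical Overview

**A short path.** The trajectory of noisy SGD is long because it jitters. We cancel the jitter with a geometrically weighted sum of the past noise. The resulting sequence performs gradient descent with a small bounded error. One deterministic inequality then bounds its length, the average gradient and the largest gradient.

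**Leaving a saddle point.** Let $v$ be the direction of most negative curvature. The noise that helps us is one coordinate out of $d$. The other $d-1$ coordinates are together much larger, and they leak into direction $v$ through the non-quadratic part of $f$.

We condition on these coordinates and bound the *variance* of the leak, making no attempt to bound its size. This variance does not depend on $d$. The mean of the leak may be large, but shifting a centered Gaussian only makes it less likely to be near zero.

**Counting.** Shortly after each saddle point, the path must travel a fixed distance. Double counting its edges bounds the number of saddle points.

### 1.3 Related Work

**Escaping from saddle points.** The closest proofs are those of Jin et al. [11] and of [2]. We keep their linearization and, up to logarithms, their scales for the escape time and radius. Their two runs share the noise orthogonal to $v$, and our conditioning plays the corresponding role. Fang, Lin and Zhang [6] phrase escape as leaving a ball and amplify its probability by repetition, as we do; they assume that every loss is smooth. Tao et al. [15] use displacement as the escape criterion for private algorithms, and prove it by coupling. The analyses of Ge et al. [8] and of Chen, Du and Tong [5] do not compare two runs, but they lose powers of $d$ that the rate in Theorem 1.1 cannot afford.

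Discounted noise sums along an unstable direction are classical in asymptotic results on avoiding saddle points; see Brandière and Duflo [3]. They are related to the Lyapunov–Perron method, recently applied to SGD by Qiu et al. [14]. Modifying the nonlinearity outside a ball is also standard in that theory.

**Virtual iterates.** Analyzing a corrected sequence in place of the true iterates is a known technique [13]. Koloskova et al. [12] cancel the added noise and periodically restart the corrected sequence. Our geometric weights are a smooth version of these restarts, and a discrete version of the familiar device of subtracting an Ornstein–Uhlenbeck process.

**Privacy without clipping.** The idea of showing that clipping is unlikely ever to occur is due to Fang et al. [7] and is used in [2].

Our contribution is the conditional variance argument for escape, and the use of one length bound to obtain everything else.

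**Roadmap.** Section 2 fixes the setting. Section 3 proves privacy, then convergence, and then combines them. The appendices treat three side issues.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. In formal statements, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide only factors polylogarithmic in the parameters. A dataset is a list $(f_1,\dots,f_n)$ of continuously differentiable functions, with $n\ge2$. Two datasets are *neighbors* if they differ in one entry.

**Definition 2.1** (Differential privacy). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(D)\in O]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in O]+\delta$$
for all neighbors $D,D'$ and all measurable sets $O$.

All datasets considered, including neighbors, satisfy the following assumptions with the same public constants and starting point $x_0$.

**Assumption 1.**

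1. $f(x_0)-f^*\le f_{\max}$, where $f^*=\inf f$.
2. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
3. $\nabla f$ is $L$-Lipschitz.
4. $\nabla^2f$ is $\rho$-Lipschitz.

**Assumption 2.** $\frac1n\sum_i\exp\big(\|\nabla f_i(x)-\nabla f(x)\|^2/\sigma^2\big)\le e$ for all $x$.

**Definition 2.2** ($\alpha$-SOSP). Let $\gamma=\sqrt{\rho\alpha}$. We call $x$ a *saddle point* if $\lambda_{\min}(\nabla^2f(x))\le-\gamma$, whatever its gradient. We call $x$ an *$\alpha$-SOSP* if it is not a saddle point and $\|\nabla f(x)\|<\alpha$.

We need two standard facts. First, fix $x$, let $\mathcal B$ be a uniformly random $B$-subset of $[n]$, and put $\zeta=\frac1B\sum_{i\in\mathcal B}\nabla f_i(x)-\nabla f(x)$. For every coordinate $k$ and real $h$,
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2\le\sigma^2/B,\qquad \mathbb E e^{h\zeta^{(k)}}\le e^{h^2\sigma^2/B}.\tag{1}$$
To check the last bound for $B=1$, use $e^z\le z+e^{z^2}$ when $|h|\sigma\le1$ and $hz\le(h^2\sigma^2+z^2/\sigma^2)/2$ otherwise, followed by Jensen's inequality. Independence then gives (1) for sampling with replacement. Sampling without replacement can only decrease the expectation of a continuous convex function of the sum [9, Theorem 4].

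Second, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ for a random vector $X$. If $\phi$ is $\kappa$-Lipschitz, then
$$\operatorname{Var}\phi(X)\le\mathbb E\|\phi(X)-\phi(\mathbb EX)\|^2\le\kappa^2\operatorname{Var}X.\tag{2}$$

## 3 Algorithm and Analysis

**Noisy SGD.** For $t=0,\dots,T-1$, independently draw a uniform $B$-subset $\mathcal B_t$ of $[n]$ and $\xi_t\sim\mathcal N(0,\Delta^2I)$, and set
$$x_{t+1}=x_t-\eta\Big(\frac1B\sum_{i\in\mathcal B_t}\nabla f_i(x_t)+\xi_t\Big)=x_t-\eta\big(\nabla f(x_t)+\zeta_t+\xi_t\big).$$
Here $\zeta_t$ is the minibatch error. The output is $(x_0,\dots,x_T)$. In the analysis we let this Markov chain continue past time $T$.

**Clipped SGD** with threshold $C$ is the same algorithm, except that each $g=\nabla f_i(x_t)$ is replaced by $g/\max(1,\|g\|/C)$.

**Definition 3.1** (Parameters). Fix an accuracy $\alpha>0$ and a failure probability $\beta\in(0,1)$. Given $\eta>0$ and an integer $\ell\ge1$, set
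$$a=\frac{\alpha}{10^6\ell^3},\qquad T=\Big\lceil\frac{f_{\max}}{\eta a^2}\Big\rceil,\qquad m=\Big\lceil\frac{\ell}{\eta\gamma}\Big\rceil,\qquad K=50\ell m,\qquad R=\frac1{100\rho\eta m}.$$
The parameters are *admissible* if
$$\Delta^2\ge\frac{\sigma^2}B,\qquad \eta\le\frac1L\min\Big(1,\frac{a^2}{8\ell d\Delta^2}\Big),\qquad 2^\ell\ge\max\Big(\frac{3d(T+K)}\beta,\frac{\gamma}{\rho\eta\Delta}\Big).\tag{3}$$

Any $\Delta^2\ge\sigma^2/B$ is allowed. Indeed, for the largest permitted $\eta$, the right side of the last condition is polynomially bounded in $\ell$, the other parameters and their reciprocals. So a logarithmic $\ell$ suffices. We assume admissibility in Sections 3.1 and 3.2, and we do not optimize constants.

### 3.1 Analysis of Privacy

We start from the standard guarantee for clipped SGD, which is also the starting point of [2].

**Theorem 3.2** (Privacy of clipped SGD [1, 4]). *There are absolute constants $c_1,c_2>0$ such that, for $0<\varepsilon\le\log(1/\delta)$, clipped SGD with threshold $C$ is $(\varepsilon,\delta)$-DP whenever*
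$$\varepsilon<c_1\frac{TB^2}{n^2}\qquad\text{and}\qquad\Delta\ge c_2\frac{C\sqrt{T\log(1/\delta)}}{n\varepsilon}.\tag{4}$$

Part (iii) of the next lemma will let us remove the clipping. Parts (i) and (ii) will be used for convergence.

**Lemma 3.3** (Short path). *With probability at least $1-2\beta/3$, the following hold.*

*(i) There are points $y_0,\dots,y_{T+K}$ with $\|y_t-x_t\|\le a/L$ and $\sum_{t<T+K}\|y_{t+1}-y_t\|\le6\eta a(T+K)$.*

*(ii) $\sum_{t<T}\|\nabla f(x_t)\|\le7aT$.*

*(iii) $\|\nabla f(x_t)\|\le5\sqrt{Lf_{\max}}$ for all $t<T$.*

*Proof.* Define
$$u_0=0,\qquad u_{t+1}=(1-\eta L)u_t+\eta(\zeta_t+\xi_t),\qquad y_t=x_t+u_t.$$
The fresh noise cancels in the update of $y_t$:
$$y_{t+1}=y_t-\eta p_t,\qquad\text{where }p_t=\nabla f(x_t)+Lu_t.$$

**The correction is small.** By (1) and (3), each coordinate of $\zeta_j+\xi_j$ has moment generating function at most $e^{2h^2\Delta^2}$, given the past. The vector $Lu_t$ is a linear combination of these noise vectors. Its squared coefficients sum to
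$$\eta^2L^2\sum_{j<t}(1-\eta L)^{2j}\le\eta L\theta_t,\qquad\text{where }\theta_t=\min(1,\eta Lt).$$
By the Chernoff bound, a given coordinate of $Lu_t$ exceeds $a\sqrt{\theta_t/d}$ in absolute value with probability at most $2\exp(-a^2/(8\eta Ld\Delta^2))\le2e^{-\ell}$. A union bound and (3) show that, with probability at least $1-2\beta/3$,
$$L\|u_t\|\le a\sqrt{\theta_t}\le a\qquad\text{for all }t\le T+K.\tag{5}$$
The rest of the proof is deterministic and assumes (5).

**Descent.** We have $\|p_t-\nabla f(y_t)\|\le2L\|u_t\|\le2a$. Smoothness and $\eta L\le1$ give
$$f(y_{t+1})-f(y_t)\le-\eta\langle\nabla f(y_t),p_t\rangle+\frac\eta2\|p_t\|^2\le\eta\Big(2a\|p_t\|-\frac12\|p_t\|^2\Big)\le\eta a\big(5a-\|p_t\|\big),$$
where the last step uses $(\|p_t\|-3a)^2\ge0$. Summing,
$$f(y_t)-f^*+\eta a\sum_{j<t}\|p_j\|\le f_{\max}+5\eta a^2t.\tag{6}$$

For $T\le t\le T+K$ we have $f_{\max}\le\eta a^2t$, so $\sum_{j<t}\|p_j\|\le6at$. Taking $t=T+K$ gives (i). Taking $t=T$ gives (ii), because $\|\nabla f(x_j)\|\le\|p_j\|+a$.

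For $t<T$ we have $\eta a^2t\le f_{\max}$. Then (6) gives $\|\nabla f(y_t)\|^2\le2L(f(y_t)-f^*)\le12Lf_{\max}$, and (5) gives $L\|u_t\|\le\sqrt{Lf_{\max}}$. Since $\sqrt{12}+1<5$, this proves (iii). ∎

**Theorem 3.4** (Privacy). *Let $\beta\le\delta$ and*
$$C=5\sqrt{Lf_{\max}}+3\sigma\sqrt{\log(en)}.\tag{7}$$
*If clipped SGD with threshold $C$ is $(\varepsilon,\delta)$-DP, then noisy SGD is $(\varepsilon,2\delta)$-DP.*

*Proof.* Write $\mathcal A$ for noisy SGD and $\mathcal A_C$ for clipped SGD. Fix neighbors $D,D'$. Let $E$ be the set of trajectories that satisfy Lemma 3.3(iii) for the objective of $D$.

By Assumption 2, each individual gradient is within $b=\sigma\sqrt{\log(en)}$ of the mean gradient of its dataset. The datasets share an entry, so their mean gradients differ by at most $2b$. Thus, along any trajectory in $E$, all individual gradients of both datasets have norm at most $C$ at all times $t<T$.

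It follows that, on either dataset, $\mathcal A$ and $\mathcal A_C$ give the same probability to each measurable subset of $E$. Therefore
$$\begin{aligned}\mathbb P[\mathcal A(D)\in O]&\le\mathbb P[\mathcal A_C(D)\in O\cap E]+\beta\\&\le e^\varepsilon\,\mathbb P[\mathcal A_C(D')\in O\cap E]+\delta+\beta\\&\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in O]+2\delta.\qquad∎\end{aligned}$$

The threshold (7) is at most a constant multiple of the one in [2]. So the noise condition of [2] implies ours, up to the choice of the absolute constant $c_2$.

### 3.2 Analysis of Convergence

**Theorem 3.5** (Convergence). *With probability at least $1-\beta$, at least half of $x_0,\dots,x_{T-1}$ are $\alpha$-SOSP.*

Besides Lemma 3.3, the proof needs one fact about saddle points.

**Lemma 3.6** (Escape). *Consider the closed ball of radius $R$ around a saddle point. Started anywhere in this ball, noisy SGD leaves it within $m$ steps with probability at least $1/50$.*

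*Proof.* Put the saddle point at the origin and let $H=\nabla^2f(0)$. Let $v$ be a unit eigenvector for the smallest eigenvalue of $H$, and put $\lambda=1-\eta\lambda_{\min}(H)$. Since $\eta L\le1$,
$$\|I-\eta H\|=\lambda\in[1+\eta\gamma,\,2].$$

Let $\Pi$ be the projection onto the ball, and put $r(x)=\nabla f(\Pi x)-H\Pi x$. We have $\|\nabla^2f-H\|\le\rho R$ on the ball, so $r$ is $\rho R$-Lipschitz on all of $\mathbb R^d$. From the given starting point $z_0$, run
$$z_{t+1}=(I-\eta H)z_t-\eta\big(r(z_t)+\zeta_t+\xi_t\big),\tag{8}$$
where $\zeta_t$ is the minibatch error at $z_t$. This is noisy SGD up to and including its first exit from the ball. So it suffices to show that $|\langle v,z_m\rangle|>R$ with probability at least $1/50$.

Take the inner product of (8) with $v$, divide by $\lambda^{t+1}$, and sum over $t<m$. With $w_t=\eta\lambda^{-t-1}$, we get
$$\lambda^{-m}\langle v,z_m\rangle=\langle v,z_0\rangle-\underbrace{\sum_{t<m}w_t\langle v,\xi_t\rangle}_{G}-\underbrace{\sum_{t<m}w_t\langle v,\zeta_t\rangle}_{M}-\underbrace{\sum_{t<m}w_t\langle v,r(z_t)\rangle}_{N}.\tag{9}$$

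For the rest of the proof, *condition on the components of $\xi_0,\dots,\xi_{m-1}$ orthogonal to $v$*. This leaves the joint law of the batches and the scalars $\langle v,\xi_t\rangle$ unchanged. In particular, $G\sim\mathcal N(0,s^2)$ with $s^2=\Delta^2\sum_{t<m}w_t^2$.

**The nonlinear term $N$ is almost constant.** The only fresh randomness in step $t$ is $\zeta_t+\langle v,\xi_t\rangle v$. Given the past, it has mean zero and second moment at most $\sigma^2/B+\Delta^2\le2\Delta^2$. The map $z\mapsto(I-\eta H)z-\eta r(z)$ is $(\lambda+\eta\rho R)$-Lipschitz. Hence (2) gives
$$\operatorname{Var}z_{t+1}\le(\lambda+\eta\rho R)^2\operatorname{Var}z_t+2\eta^2\Delta^2.$$
Now $\operatorname{Var}z_0=0$ and $\lambda+\eta\rho R\le\lambda e^{1/(100m)}$. So, for $t\le m$,
$$\operatorname{Var}z_t\le2e^{1/50}\eta^2\Delta^2\sum_{j<t}\lambda^{2j}\le(1.5\,\lambda^ts)^2.$$
By (2) again and the triangle inequality in $L^2$,
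$$\sqrt{\operatorname{Var}N}\le\sum_{t<m}w_t\cdot\rho R\cdot1.5\,\lambda^ts\le1.5\,\eta\rho Rm\,s=0.015\,s.$$
Chebyshev's inequality gives $\mathbb P[\,|N-\mathbb EN|>s/4\,]\le0.0036$.

**The minibatch term $M$ cannot reliably cancel $G$.** Let $c=\langle v,z_0\rangle-\mathbb EN$, which is a constant. Among intervals of a given length, the centered one has the largest Gaussian mass. Hence
$$\mathbb P[\,|G-c|\ge2s\,]\ge\mathbb P[\,|G|\ge2s\,]>0.045.$$
The batches are independent of the entire Gaussian sequence $\xi$. So the $\zeta_t$ remain martingale differences when we condition on all of $\xi$, and
$$\mathbb E[M^2\mid\xi]\le\frac{\sigma^2}B\sum_{t<m}w_t^2\le s^2.$$
Thus $\mathbb P[\,|M|\le1.5s\mid\xi\,]\ge5/9$, whatever the value of $G$.

**Combining the bounds.** With probability at least $0.045\cdot\frac59-0.0036>\frac1{50}$, we have simultaneously
$$|G-c|\ge2s,\qquad|M|\le1.5s,\qquad|N-\mathbb EN|\le s/4.$$
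Then (9) gives $|\langle v,z_m\rangle|\ge\lambda^ms/4$. Finally, $\lambda^m\ge2^{\eta\gamma m}\ge2^\ell$ and $s\ge w_0\Delta\ge\eta\Delta/2$. By (3),
$$\frac{\lambda^ms}4\ge\frac{2^\ell\eta\Delta}8\ge\frac\gamma{8\rho}>R.\qquad∎$$

*Proof of Theorem 3.5.* Let $S$ be the set of $t<T$ for which $x_t$ is a saddle point. Condition on the run up to time $t$, and suppose that $t\in S$. Apply Lemma 3.6 and the Markov property to $50\ell$ consecutive blocks of $m$ steps, always with the ball around $x_t$. The next $K$ iterates all stay in that ball with probability at most $(49/50)^{50\ell}\le e^{-\ell}$.

Since $Te^{-\ell}\le\beta/3$, with probability at least $1-\beta$ the conclusions of Lemma 3.3 hold and
$$\max_{k\le K}\|x_{t+k}-x_t\|>R\qquad\text{for every }t\in S.\tag{10}$$
We work on this event.

**Large gradients.** By Lemma 3.3(ii), at most $7aT/\alpha<0.01\,T$ iterates have gradient norm at least $\alpha$.

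**Saddle points.** We may assume $\gamma\le L$, since otherwise $S$ is empty. Then $\eta m\le2\ell/\gamma$, and so
$$R\ge\frac{\gamma}{200\rho\ell}=\frac{\alpha}{200\gamma\ell}\ge\frac{4a}L.$$
For $t\in S$, (10) and Lemma 3.3(i) show that the path $y_t,\dots,y_{t+K}$ has length at least $R-2a/L\ge R/2$. Each edge $y_jy_{j+1}$ lies in at most $\min(T,K)$ of these paths. Therefore
$$|S|\cdot\frac R2\le\min(T,K)\cdot6\eta a(T+K)\le12\eta aKT.$$
Substituting the parameters,
$$\frac{|S|}T\le\frac{24\eta aK}R=120000\,a\ell\rho(\eta m)^2\le480000\,\frac{a\ell^3}\alpha=0.48.$$
In total, fewer than half of the iterates fail to be $\alpha$-SOSP. ∎

### 3.3 Escaping from Saddle Points Privately

It remains to find the values of $\alpha$ for which the requirements of privacy and convergence are compatible.

**Theorem 3.7** (Main theorem). *Let Assumptions 1 and 2 hold. Let $0<\beta\le\delta<1$ and $0<\varepsilon\le\log(1/\delta)$, and let $C$ be given by (7).*

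*(a) For all admissible parameters that satisfy (4), noisy SGD is $(\varepsilon,2\delta)$-DP, and with probability at least $1-\beta$ at least half of its iterates are $\alpha$-SOSP.*

*(b) For every batch size $B\le n$, such parameters exist whenever*
$$\alpha=\tilde\Omega\Big((Lf_{\max}C^2)^{1/4}\,\frac{d^{1/4}}{\sqrt{n\varepsilon}}\Big).$$
*With $\tilde\sigma^2=\sigma^2/B+d\Delta^2$, they can be chosen so that*
$$\eta=\tilde\Theta\Big(\frac{\alpha^2}{Ld\Delta^2}\Big),\qquad T=\tilde O\Big(\frac{f_{\max}}{\eta\alpha^2}\Big)=\tilde O\Big(\frac{Lf_{\max}\tilde\sigma^2}{\alpha^4}\Big).$$

*Proof.* Part (a) follows from Theorems 3.2, 3.4 and 3.5.

For (b), given $\ell$, let $T$ be the least integer greater than
$$\max\Big(\frac{Lf_{\max}}{a^2},\ \frac{8\ell Lf_{\max}d\sigma^2}{Ba^4},\ \frac{n^2\varepsilon}{c_1B^2}\Big),$$
and set
$$\eta=\frac{f_{\max}}{a^2T},\qquad\Delta^2=\frac{a^2}{8\ell Ld\eta}=\frac{a^4T}{8\ell Lf_{\max}d}.$$
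Then $T$ agrees with Definition 3.1, and the first two conditions of (3) and the first condition of (4) hold. The last condition of (3) holds for a logarithmic $\ell$, because its right side is polynomially bounded in $\ell$, the problem parameters and their reciprocals.

In the second condition of (4), $T$ cancels, leaving
$$a^4\ge8c_2^2\,\ell\,Lf_{\max}C^2\,\frac{d\log(1/\delta)}{n^2\varepsilon^2}.$$
Since $a=\alpha/(10^6\ell^3)$, this is the stated bound on $\alpha$. The bounds on $\eta$ and $T$ follow from the formula for $\Delta^2$. ∎

## 4 Conclusion

Private second-order convergence of noisy SGD follows from two facts: the iterates stay near a short path, and they cannot stay near a saddle point. The second fact uses only the first two moments of the minibatch error. Its proof does not involve the dimension and needs no upper bound on the added noise. The dimension enters through the first fact, where it limits the step size and so determines the rate $d^{1/4}/\sqrt{n\varepsilon}$.

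## A Privacy of Clipped SGD with Fixed Batch Size

Abadi et al. [1] sample each entry independently, whereas we and [2] use batches of a fixed size. For completeness, we derive Theorem 3.2 for fixed-size batches from [4], with $c_1=1$ and $c_2=40$.

Put $q=B/n$, $\Lambda=\log(1/\delta)$ and $\mu=2C^2/(B\Delta)^2$. On a fixed batch, one step is a Gaussian mechanism, whose Rényi divergence of order $k$ between neighbors is at most $k\mu$. The subsampling theorem of [4] improves this to $13q^2k\mu$ for $1<k<\log(1/q)/(4\mu)$. It requires $q,\mu\le0.1$ and $\log(1/q)\ge3\mu(2+\log_2(1/\mu))$, and the second requirement follows from the first. If $q>0.1$, we simply use $k\mu\le100q^2k\mu$. In both cases, one step has divergence at most $100q^2k\mu$, provided that $\mu\le0.1$ and $k\le1/(2\mu)$.

Condition (4) gives $q^2T\mu\le\varepsilon^2/(800\Lambda)$ and $\mu\le\varepsilon/(800\Lambda)$. So we may take $k=1+2\Lambda/\varepsilon\le3\Lambda/\varepsilon$. Divergence bounds add under composition, and a bound $\tau$ at order $k$ implies $(\tau+\Lambda/(k-1),\delta)$-DP [10]. Here
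$$\tau+\frac{\Lambda}{k-1}\le\frac{3\varepsilon}8+\frac\varepsilon2<\varepsilon.$$

Some restriction of the form $\varepsilon=O(\Lambda)$ is necessary. With full batches and equality in the second condition of (4), the privacy loss can be Gaussian with mean of order $\varepsilon^2/\Lambda$.

## B A Logarithmic Factor in the Number of Iterations Is Necessary

Let $f_i(x)=\cos x^{(1)}$ for all $i$, and take $x_0=0$, $L=\rho=1$, $f_{\max}=3$ and $\alpha=1/4$. Since $\cos1>1/2=\gamma$, no point with $|x^{(1)}|\le1$ is an $\alpha$-SOSP.

The first coordinate $z_t$ of the iterates satisfies $z_{t+1}=z_t+\eta\sin z_t-\eta\xi_t^{(1)}$. Hence $\mathbb Ez_{t+1}^2\le(1+\eta)^2\,\mathbb Ez_t^2+\eta^2\Delta^2$, and for $t\le T$,
$$\mathbb P[x_t\text{ is an }\alpha\text{-SOSP}]\le\mathbb Ez_t^2\le\eta\Delta^2\cdot\eta T\,e^{2\eta T}.$$

Now fix $\delta=1/10$, take $n=B=d$ and $\varepsilon=\sigma=\Delta=1$, and let $\eta=\tilde\Theta(1/d)$. Suppose that $T$ is a constant multiple of $f_{\max}/(\eta\alpha^2)$. For large $d$, the hypotheses of [2] on the noise, the step size and $\alpha$ all hold. But $\eta T$ is bounded and $\eta\Delta^2\to0$, so the expected fraction of $\alpha$-SOSP tends to zero. The same bound shows that $\eta T=\Omega(\log d)$ is needed.

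## C Convergence Without Light Tails

In the proof of Theorem 3.5, Assumption 2 is used only to obtain (5). Without it, split $Lu_t$ into its Gaussian part and its minibatch part.

The Gaussian part has norm greater than $a\sqrt{\theta_t}/2$ with probability at most $2de^{-\ell}$. The minibatch part has second moment at most $\eta L\theta_t\sigma^2/B$. By Markov's inequality and (3), its norm exceeds $a\sqrt{\theta_t}/2$ with probability at most $\sigma^2/(Bd\Delta^2)$.

Theorem 3.5 therefore holds under Assumption 1 alone, with failure probability at most
$$\beta+\frac{(T+K)\,\sigma^2}{Bd\Delta^2}.$$
This is the counterpart of the variant in [2, Appendix C].
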